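# Confidence-Based Safety Filters without an Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-based safety filters guard against model error by solving a game between a backup policy and a "hallucinating" adversary. Their guarantee presupposes a globally optimal adversary, whose value is NP-hard to compute even for one time step. We prove that the adversary can be removed. For Lipschitz models with Gaussian noise, a single-agent critic that sorts nominal successor values and averages them with explicit weights lies between the value of the game and the value of a slightly harder game. For a constant confidence radius $w$, the harder game has radius $Lw$ and constraints tightened by $w$, where $L$ is the Lipschitz constant of one time step. This loss is independent of the horizon, the dimension, the noise level and the failure probability. A dithered filter extends the result to arbitrary noise, including none. The dependence on $L$ is optimal up to $\sqrt2$, whereas fixed families of risk-neutral simulators lose a factor that grows like the square root of the horizon.

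## I. INTRODUCTION

A reinforcement learning (RL) agent that controls a physical system must remain safe although its model is wrong. The confidence-based filter of Curi, Lederer, Hirche and Krause [1] addresses this by treating the model error as a hallucinated input [2] chosen by an adversary. A backup policy and a critic are trained against this adversary, and the critic then screens the agent's actions. The weak point is the adversary's non-concave maximization: if it returns a suboptimal answer, the critic underestimates the risk. This raises the question whether the pessimism of the game can be obtained without playing it.

*Related work.* Subsequent methods regard the worst-case problem as intractable and replace it. The implementation of ActSafe [3] and the algorithm SOOPER [4] use uncertainty penalties. A sound additive penalty accumulates over the horizon, so it certifies a small failure probability only for extremely accurate models. Vignola et al. [5] check finitely many sampled models, and their guarantee uses exponentially many of them.

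Risk aversion offers another route. Nested risk measures are dual to robustness against reweighted transition probabilities [6], [7], and they yield minimax-free algorithms based on distortions [8] or expectiles [9]. This duality does not say how conservative such methods are relative to an additive error band. For additive disturbances, equivalences are known in linear-quadratic problems [10], in the small-noise limit [11], and in continuous time [12], [13]. Randomized smoothing bounds the effect of a shift from above [14]–[16]. We are not aware of an earlier two-sided comparison for nonlinear discrete-time systems that is uniform in the horizon and the dimension.

*Our contributions.* We establish such a comparison between the hallucinated game and a single-agent problem on the nominal model (Theorem III.1). We extend it to *every noise distribution* (Theorem IV.1), and derive a filter that needs *neither an adversary nor a drift condition* (Theorem IV.2). Each Bellman backup can be estimated by sorting samples. Under Gaussian noise it can also be learned from single transitions by asymmetric least squares, at an extra factor of order $\sqrt{\log(K/\delta)}$ for horizon $K$ and failure probability $\delta$, provided the model error is comparable to the noise. Lower bounds complement these results.

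Section II fixes the setting and Section III proves the equivalence. Section IV constructs the filter, Section V gives the lower bounds, and Section VI concludes.

## II. PROBLEM STATEMENT AND BACKGROUND

The system is
$$x_{k+1}=f^\star(x_k,u_k)+\omega_k, \tag{1}$$
with states in $\mathbb R^d$, actions in a compact set $\mathcal U\subset\mathbb R^{d_u}$, an unknown Borel map $f^\star$, and i.i.d. noise of known distribution. At each time $k\le K$, an open set of states is unsafe. This set may depend on $k$.

**Definition II.1** ([1]). A policy is *$K$-step $\delta$-safe* from $x_0$ if, with probability at least $1-\delta$, none of $x_0,\dots,x_K$ is unsafe.

**Assumption II.1.** Continuous functions $\mu$ and $w\ge0$ and a constant $L\ge1$ are known such that, for all $x,y,u$,
$$\|f^\star(x,u)-\mu(x,u)\|\le w(x,u),\qquad \|\mu(x,u)-\mu(y,u)\|\le L\|x-y\|.$$

Norms are Euclidean. A calibrated model as in [1] gives the first bound with $w=\beta\|\sigma\|$, except with some probability $\delta_f$ over the training data, which is then added to $\delta$. Element-wise bounds are treated in Section III-C. We assume no stability, and no continuity of $f^\star$ or of the policies.

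Given lower semicontinuous costs $c_k:\mathbb R^d\to[0,1]$ and $\gamma\in(0,1]$, every critic in this paper obeys
$$V_K=c_K,\qquad V_k(x)=\min\Big\{1,\;c_k(x)+\gamma\min_{u\in\mathcal U}Q_k(x,u)\Big\}. \tag{2}$$
Critics differ in the *backup* that produces $Q_k$ from $V_{k+1}$. The *hallucinated game* has the backup
$$Q^{(p)}_k(x,u)=\sup_{\|n\|\le w(x,u)}\mathbf E\,V^{(p)}_{k+1}\big(\mu(x,u)+n+\omega\big). \tag{3}$$
We write $Q^{(p)}_k[w,c]$ and $V^{(p)}_k[w,c]$ to show the radius and the costs. An infinite radius marks a forbidden pair $(x,u)$, for which we set $Q_k^{(p)}=1$.

If $\gamma=1$ and $c_k$ is the indicator of the unsafe set, then $V_0^{(p)}$ is the minimax failure probability. If $\gamma<1$ and $c_k=c\le1-\gamma$, its limit as $K\to\infty$ is the optimal pessimistic cost-value of [1]. By Fatou's lemma and compactness, all critics below are lower semicontinuous, so minimizing actions exist and can be chosen measurably.

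For $a\ge0$ we put
$$c_k^a(y)=\sup_{\|x-y\|\le a}c_k(x),\qquad w^a(y,u)=\sup_{\|x-y\|\le a}w(x,u).$$
For indicator costs, passing to $c^a$ tightens the constraints by the *margin* $a$. We study two problems.

*a) Adversary-free critic.* Find a backup that involves no search over $n$ and is both *sound* and *tight*. Soundness means that its critic dominates $Q^{(p)}[w,c]$. Tightness means that its critic is dominated by a game with a moderately larger radius and a small margin.

*b) Safety filter.* Use this critic to make every nominal policy $K$-step $\delta$-safe.

## III. EXPRESSING HALLUCINATED INPUTS THROUGH RISK MEASURES

In this section $\omega=s\zeta$, where $s>0$ and $\zeta\sim\mathcal N(0,I)$. Any nondegenerate centered Gaussian noise has this form after a linear change of coordinates, in which $w$ and $L$ are then measured. We first analyze one step and then the whole horizon.

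### A. A Backup Based on Sorting

Let $\Phi$ be the distribution function of $Z\sim\mathcal N(0,1)$. For a random variable $X\in[0,1]$, Wang's risk measure [17] is
$$D_r[X]=\int_0^1 g_r\big(\mathbb P(X>t)\big)\,dt,\qquad g_r(p)=\Phi\big(\Phi^{-1}(p)+r\big).$$
It is monotone in $X$ and $r$, and non-expansive in the supremum norm. Every $X$ has the law of $q(Z)$ for some nondecreasing $q$, and then
$$D_r[X]=\mathbf E\,q(Z+r)=\mathbf E\big[\exp(rZ-r^2/2)\,q(Z)\big]. \tag{4}$$
Thus $D_r$ is an average in which outcomes are weighted by their rank.

**Lemma III.1.** Let $r\ge0$, and let $v:\mathbb R^d\to[0,1]$ and $\bar v:\mathbb R^d\to[0,\infty]$ be Borel.

(i) If $\|n\|\le r$, then $\mathbf E\,v(\zeta+n)\le D_r[v(\zeta)]$.

(ii) If $v(z)\le\bar v(z')$ whenever $\|z-z'\|\le r$, then $D_r[v(\zeta)]\le\mathbf E\,\bar v(\zeta)$.

*Proof.* Fix $t\in[0,1]$, and let $A=\{v>t\}$ and $p=\mathbb P(\zeta\in A)$. By the Neyman–Pearson lemma, a half-space maximizes $\mathbb P(\zeta+n\in A)$ among sets of Gaussian measure $p$. Hence this probability is at most $g_{\|n\|}(p)\le g_r(p)$.

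The Gaussian isoperimetric inequality [18] states that $A+\{z:\|z\|\le r\}$ has Gaussian measure at least $g_r(p)$. Under the hypothesis of (ii), this set lies in $\{\bar v>t\}$. Integrating both bounds over $t$ proves the lemma. ∎

Both parts are known. Part (i) is the smoothing bound of [15], and isoperimetry has been used as in (ii) to explain adversarial examples [19]. What matters here is that the *same* function $g_r$ appears in both, so nothing is lost when they are applied repeatedly.

### B. Equivalence with the Hallucinated Game

Define the *distorted critic* by (2) and
$$Q^{(d)}_k(x,u)=D_{r}\big[V^{(d)}_{k+1}(\mu(x,u)+\omega)\big],\qquad r=w(x,u)/s. \tag{5}$$
This backup uses only transitions of the nominal model.

**Theorem III.1.** For $a\ge0$, let $\bar w=w^a+(L-1)a$ where $w^a\le a$, and $\bar w=\infty$ elsewhere. Then, for every $k<K$ and at every state and action,
$$Q^{(p)}_k[w,c]\;\le\;Q^{(d)}_k\;\le\;Q^{(p)}_k[\bar w,c^a]. \tag{6}$$
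In particular, for constant $w$,
$$Q^{(p)}_k[w,c]\;\le\;Q^{(d)}_k\;\le\;Q^{(p)}_k[Lw,c^w].$$

*Proof.* The left inequality follows by backward induction from Lemma III.1(i) and the monotonicity of (2).

Let $\bar Q,\bar V$ denote the game on the right. We prove the stronger claim
$$V^{(d)}_k(x)\le\bar V_k(y),\quad Q^{(d)}_k(x,u)\le\bar Q_k(y,u)\qquad\text{whenever }\|x-y\|\le a. \tag{7}$$
Since $c_k(x)\le c_k^a(y)$, the claim holds for $V_K$, and the claim for $Q_k$ implies the claim for $V_k$. It remains to pass from $V_{k+1}$ to $Q_k$.

If $\bar w(y,u)=\infty$, there is nothing to prove. Otherwise $w_0=w(x,u)$ satisfies $w_0\le w^a(y,u)\le a$, and
$$\|\mu(x,u)-\mu(y,u)\|\le La=(a-w_0)+\big(w_0+(L-1)a\big).$$
The segment between these two means therefore contains a point $y^+$ with
$$\|y^+-\mu(x,u)\|\le a-w_0,\qquad \|y^+-\mu(y,u)\|\le\bar w(y,u).$$
Put $v(z)=V^{(d)}_{k+1}(\mu(x,u)+sz)$ and $\bar v(z)=\bar V_{k+1}(y^++sz)$. If $\|z-z'\|\le w_0/s$, the points $\mu(x,u)+sz$ and $y^++sz'$ are at distance at most $a$. The induction hypothesis then gives $v(z)\le\bar v(z')$. By Lemma III.1(ii),
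$$Q^{(d)}_k(x,u)\le\mathbf E\,\bar V_{k+1}(y^++\omega)\le\bar Q_k(y,u).$$
This proves (7), and $x=y$ gives (6). ∎

The proof has a simple interpretation. Reweighting the noise is no more harmful than displacing the state *after* seeing the noise. The hallucinating adversary has to move before the noise, but it can make up the displacement in later steps. Its backlog never exceeds $a$, which is why $L$ enters once instead of as $L^K$. A related deferral of displacements is used in [20].

The first induction also applies when the actions are fixed to the greedy policy of $Q^{(d)}$. Hence the worst-case cost of this policy is at most $V_0^{(p)}[\bar w,c^a]$, so it solves the robust RL problem of [1] up to the stated enlargement. For $\gamma<1$ and time-invariant costs, the recursions are contractions and (6) passes to the infinite horizon. For a system sampled with period $\Delta$, one typically has $L=1+O(\Delta)$ and $w=O(\Delta)$. The relative enlargement and the margin are then both $O(\Delta)$.

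**Remark III.1.** Consider $\mu(x)=x/2$ with $x_0=0$ and the constraint $|x|\le1$. Theorem III.1 with $L=1$ and a union bound give $V_0^{(d)}(0)\le\delta$ whenever $3w+s\sqrt{(8/3)\ln(2K/\delta)}\le1$. For $s=0.05$, $K=10^3$ and $\delta=10^{-6}$, this allows $w=0.2$. An additive penalty of order $w/s$ per step requires $w$ of order $s\delta/K=5\cdot10^{-11}$.

### C. Element-Wise Bounds and Large Radii

The distortion can also be applied to the noise in pieces.

**Lemma III.2.** Let $\zeta_1,\dots,\zeta_J$ be independent standard Gaussian vectors. Replace $D_r$ by $D_{r_1}[\cdots D_{r_J}[\cdot]\cdots]$, where $D_{r_j}$ acts on $\zeta_j$ with the earlier vectors fixed. Then Lemma III.1 holds with the conditions $\|n_j\|\le r_j$ and $\|z_j-z_j'\|\le r_j$ for all $j$.

*Proof.* Let $v_1(z_{<J})=D_{r_J}[v(z_{<J},\zeta_J)]$ and $\bar v_1(z_{<J})=\mathbf E\,\bar v(z_{<J},\zeta_J)$. Lemma III.1(i) gives $\mathbf E\,v(\zeta+n)\le\mathbf E\,v_1(\zeta_{<J}+n_{<J})$. Lemma III.1(ii) shows that $v_1,\bar v_1$ satisfy the hypothesis of (ii) for $J-1$ vectors. Induction on $J$ completes the proof. ∎

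This has two uses. In both, each piece becomes a sub-step with its own critic.

First, it covers the boxes $|f^\star-\mu|\le w=\beta\sigma$ of [1]. Distort coordinate $i$ with $r_i=w_i/s$, and suppose that $|\mu(x,u)-\mu(y,u)|\le\mathbf L|x-y|$ for a matrix $\mathbf L\ge I$, with all inequalities element-wise. Choosing $y^+$ coordinate by coordinate proves (6) for vectors $a$, box neighborhoods and $\bar w=w^a+(\mathbf L-I)a$.

Second, we may write $\zeta=(\zeta_1+\dots+\zeta_J)/\sqrt J$ and take $r_j=r/\sqrt J$. The nested operator then satisfies Lemma III.1 exactly as stated, and our comparison and safety theorems use nothing else. Hence $\lceil r^2\rceil$ sub-steps reduce any radius $r$ to radii at most one.

## IV. ADVERSARY-FREE SAFETY FILTERS

We now remove the Gaussian assumption, explain how the backup is obtained from samples, and construct the filter.

### A. Arbitrary Noise Distributions

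Let $\omega$ have any distribution, possibly $\omega=0$. We train with synthetic Gaussian noise, and at run time we reproduce this noise *inside the filter*. No disturbance is injected into the plant.

Choose $s>0$, $\ell\in(0,1/2]$ and $\varepsilon\in(0,1)$, and set
$$b=s\sqrt{2\big(d+\ln(1/\varepsilon)\big)/\ell},\qquad h=(L-1+\ell)\,b.$$
The *smoothed critic* obeys (2) with costs $c^b$ and
$$Q^{(s)}_k(x,u)=\mathbf E_\omega\, D_{r(x,u)}\big[V^{(s)}_{k+1}(\mu(x,u)+\omega+s\zeta)\big],\qquad r=\frac{w^b+h}{s}, \tag{8}$$
where the distortion acts on $\zeta$ with $\omega$ fixed. The filter will evaluate this critic at $x_k+e_k$. The *dither* $e_k$ starts at $e_0=0$ and follows
$$e_{k+1}=\nu(x_k,e_k,u_k)+s\zeta_k,\qquad \nu(x,e,u)=\frac{1-\ell}{L}\big(\mu(x+e,u)-\mu(x,u)\big), \tag{9}$$
where a fresh $\zeta_k\sim\mathcal N(0,I)$ is drawn after $u_k$ is chosen. Lipschitz continuity gives $\|\nu\|\le(1-\ell)\|e\|$ and
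$$\|\mu(x+e,u)-\mu(x,u)-\nu(x,e,u)\|\le h\qquad\text{if }\|e\|\le b. \tag{10}$$
We control the dither through $\psi(e)=\exp\big(\ell(\|e\|^2-b^2)/(2s^2)\big)$, which exceeds one if $\|e\|>b$. By Lemma A.1,
$$\psi(0)\le\varepsilon,\qquad \mathbf E\,\psi\big(\nu(x,e,u)+s\zeta\big)\le\psi(e)+\varepsilon. \tag{11}$$

**Theorem IV.1.** For $a\ge0$, let $m=a+2b$. Let $\bar w=w^m+2h+(L-1)a$ where $w^m+h\le a$, and $\bar w=\infty$ elsewhere. Then, for every noise distribution,
$$Q^{(p)}_k[w,c]-(K+1)\varepsilon\;\le\;Q^{(s)}_k\;\le\;Q^{(p)}_k[\bar w,c^m]+(K+1)\varepsilon.$$

*Proof.* Write $\psi_k=\psi+(K-k)\varepsilon$. Then $\psi_k(0)\le(K+1)\varepsilon$ and $\mathbf E\,\psi_{k+1}(\nu+s\zeta)\le\psi_k(e)$.

*Soundness.* Let $\|e\|\le b$ and $\|n\|\le w(x,u)$. Put $x'=\mu(x,u)+n+\omega$ and $e'=\nu(x,e,u)+s\zeta$. By (10),
$$x'+e'=\mu(x+e,u)+n'+\omega+s\zeta,\qquad \|n'\|\le w(x,u)+h\le s\,r(x+e,u).$$
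Lemma III.1(i), applied for each $\omega$, yields
$$\mathbf E\,V^{(s)}_{k+1}(x'+e')\le Q^{(s)}_k(x+e,u). \tag{12}$$
We claim that $V_k^{(p)}(x)\le V_k^{(s)}(x+e)+\psi_k(e)$ for all $x,e$, and likewise for $Q_k$. This is trivial if $\|e\|>b$. Otherwise $c_k(x)\le c_k^b(x+e)$, which settles $V_K$ and the step from $Q_k$ to $V_k$. For the remaining step, the claim at $k+1$ and (12) give
$$\mathbf E\,V^{(p)}_{k+1}(x')\le\mathbf E\big[V^{(s)}_{k+1}(x'+e')+\psi_{k+1}(e')\big]\le Q_k^{(s)}(x+e,u)+\psi_k(e).$$
Taking the supremum over $n$ proves the claim, and $e=0$ gives the left inequality.

*Tightness.* Let $\bar Q,\bar V$ denote the game on the right. We claim that
$$V_k^{(s)}(x)\le\bar V_k(y)+\psi_k(e)\qquad\text{whenever }\|x-y-e\|\le a, \tag{13}$$
and likewise for $Q_k$. Again we may assume $\|e\|\le b$. Then $\|x-y\|\le a+b$, so $c_k^b(x)\le c_k^m(y)$, and only the step from $V_{k+1}$ to $Q_k$ remains. We may also assume $\bar w(y,u)<\infty$, so that $r=r(x,u)$ satisfies $sr\le w^m(y,u)+h\le a$.

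Let $\nu=\nu(y,e,u)$. By (10), $\|\mu(x,u)-\nu-\mu(y,u)\|\le La+h$. Hence some point $y^+$ satisfies
$$\|\mu(x,u)-\nu-y^+\|\le a-sr,\qquad \|y^+-\mu(y,u)\|\le(L-1)a+h+sr\le\bar w(y,u).$$
For fixed $\omega$, define
$$v(z)=V^{(s)}_{k+1}(\mu(x,u)+\omega+sz),\qquad \bar v(z)=\bar V_{k+1}(y^++\omega)+\psi_{k+1}(\nu+sz).$$
By (13) at $k+1$, we have $v(z)\le\bar v(z')$ for $\|z-z'\|\le r$. Applying Lemma III.1(ii) and averaging over $\omega$ gives
$$Q_k^{(s)}(x,u)\le\mathbf E\,\bar V_{k+1}(y^++\omega)+\psi_k(e)\le\bar Q_k(y,u)+\psi_k(e).$$
The choice $x=y$, $e=0$ gives the right inequality. ∎

Two choices of the parameters are of interest.

* *General systems.* Let $w>0$ be constant and $\alpha\in(0,1]$. Take $\ell=1/2$ and $a=(1+\alpha)w$, and choose $s$ so that $b=\alpha w/L$. Then $\bar w\le(1+2\alpha)Lw$ and $m\le(1+3\alpha)w$, which approaches Theorem III.1. Moreover $r\le4L\sqrt{d+\ln(1/\varepsilon)}/\alpha$, so polynomially many sub-steps of radius at most one suffice.
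* *Rapidly sampled systems.* Let $L\le1+\ell$ and $s=\sup w$. Take $a=s+h$ and put $\theta=\sqrt{2\ell(d+\ln(1/\varepsilon))}$. Then $r\le1+2\theta$, $\bar w\le w^m+6\theta s$ and $m\le4\theta s/\ell$. If $\ell$ and $s$ are proportional to the period $\Delta$, then $\theta$ and $m$ are of order $\sqrt{d\Delta}$ up to a logarithm. For small $\Delta$, no sub-steps are needed.

### B. Obtaining the Backup from Samples

The natural estimator of $D_r$, also used in [8], has an error bound that does not involve $d$.

**Proposition IV.1.** Let $X_{(1)}\ge\dots\ge X_{(N)}$ be sorted independent copies of $X\in[0,1]$, and let $\varepsilon,\delta'\in(0,1)$. If $N\ge\frac12\exp(2r^2)\varepsilon^{-4}\ln(2/\delta')$, then with probability at least $1-\delta'$,
$$\Big|\sum_{i=1}^N\Big(g_r\big(\tfrac iN\big)-g_r\big(\tfrac{i-1}N\big)\Big)X_{(i)}-D_r[X]\Big|\le\varepsilon.$$

*Proof.* The sum is $D_r$ of the empirical law. By (4) and the Cauchy–Schwarz inequality, $|g_r(p)-g_r(p')|\le\exp(r^2/2)\sqrt{|p-p'|}$. The empirical distribution function is uniformly within $t$ of the true one, except with probability at most $2\exp(-2Nt^2)$ [21]. Take $t=\varepsilon^2\exp(-r^2)$. ∎

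A replay buffer holds only one successor per state-action pair. In that case one can use the expectile $\mathcal E_\lambda[X]$, as proposed in [9]. It is the minimizer $t$ of $\mathbf E[\lambda(X-t)_+^2+(t-X)_+^2]$, and satisfies
$$\lambda\,\mathbf E(X-t)_+=\mathbf E(t-X)_+. \tag{14}$$

**Proposition IV.2.** Let $\chi>0$, $\lambda=\exp(2r\chi+r^2)$ and $\kappa=\sqrt{\pi/2}\,(\chi+r/2)$. For every $X\in[0,1]$,
$$D_r[X]-\Phi(-\chi)\le\mathcal E_\lambda[X]\le D_{\kappa r}[X].$$

*Proof.* Let $t=\mathcal E_\lambda[X]$, $X=q(Z)$ and $R=\exp(rZ-r^2/2)$. The events $\{R>\sqrt\lambda\}$ and $\{R<1/\sqrt\lambda\}$ imply $Z>\chi+r$ and $Z<-\chi$, respectively. Therefore
$$\mathbf E[R(X-t)_+]\le\sqrt\lambda\,\mathbf E(X-t)_++(1-t)\Phi(-\chi),$$
$$\mathbf E[R(t-X)_+]\ge\mathbf E(t-X)_+/\sqrt\lambda-t\,\Phi(-\chi).$$
Subtracting and using (4) and (14) proves the left inequality.

By (14), $t$ is the mean of $X$ after the event $\{X>t\}$ is given relative weight $\lambda$. This reweighting raises the log-odds of any event by at most $\ln\lambda$. By Lemma A.2, it raises $\Phi^{-1}$ of any probability by at most $\sqrt{\pi/8}\ln\lambda=\kappa r$. Integrating the tail probabilities proves the right inequality. ∎

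For Gaussian noise and bounded $r$, take $\chi=\sqrt{2\ln(K/\delta)}$ and use the largest resulting $\kappa$. By induction, the expectile critic is at least $Q^{(p)}[w,c]-\delta/2$. It is also at most the distorted critic for the radius $\kappa w$, to which Theorem III.1 applies. Changing the critic's loss is therefore enough to replace the adversary, at a factor $O(\sqrt{\log(K/\delta)})$.

### C. Constraint Satisfaction under Filtering

Let $\gamma=1$ and let $c_k$ be the indicators of the unsafe sets. Let $Q,V$ be either the smoothed critic with the dither (9) or, for Gaussian noise, the distorted critic with $e_k=0$ and $\varepsilon=0$. Write $\tilde x_k=x_k+e_k$. Given a nominal action $u_k^{\rm nom}$, the filter applies
$$u_k\in\operatorname*{arg\,min}_{u\in\mathcal U}\|u-u_k^{\rm nom}\|\quad\text{s.t.}\quad Q_k(\tilde x_k,u)\le\xi. \tag{15}$$
If (15) is infeasible, it applies a backup action that minimizes $Q_k(\tilde x_k,\cdot)$.

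**Theorem IV.2.** Under Assumption II.1, suppose that $V_0(x_0)\le\xi<1$. Then every nominal policy, even a history-dependent one, is $K$-step $\delta$-safe from $x_0$ after filtering, with $\delta=K\xi+(K+1)\varepsilon$.

*Proof.* For the distorted critic, set $b=0$ and $\psi=0$. Let $\tau$ be the first time at which $\|e_k\|>b$ or $c_k^b(\tilde x_k)=1$. A constraint violation implies $\tau\le K$. On that event, the nonnegative process $W_k=V_k(\tilde x_k)+\psi(e_k)$ satisfies $W_\tau\ge1$.

For $k<\tau$, inequalities (11) and (12), or Lemma III.1(i) for the distorted critic, give
$$\mathbf E[W_{k+1}\mid\text{past},u_k]\le Q_k(\tilde x_k,u_k)+\psi(e_k)+\varepsilon.$$
The filter ensures $Q_k(\tilde x_k,u_k)\le\max\{\xi,V_k(\tilde x_k)\}$. Since $V_0(x_0)\le\xi<1$, we have $\tau>0$ and $\mathbf EW_1\le\xi+2\varepsilon$. Each later step raises the mean of the stopped process by at most $\xi+\varepsilon$. Hence
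$$\mathbb P(\tau\le K)\le\mathbf EW_{\min\{\tau,K\}}\le K\xi+(K+1)\varepsilon. \qquad ∎$$

The on-line problem (15) contains no inner maximization. With the distorted critic, it leaves unchanged every action that the harder game in (6) admits at threshold $\xi$. With the smoothed critic, (13) gives the same at threshold $\xi-\psi_k(e_k)$. If a learned critic obeys (2) but underestimates its backup by at most $\varepsilon'$, the proof adds $K\varepsilon'$ to $\delta$. Steering by a virtual state, as in (9), is in the spirit of control with a guide [22].

## V. LOWER BOUNDS

We now examine the alternatives: solving the game exactly, using risk-neutral simulation, and choosing another risk measure. Throughout, $\omega\sim\mathcal N(0,I)$.

### A. Exact Hallucination

**Proposition V.1.** It is NP-hard to compute $\sup_{\|n\|\le1}\mathbf E\,V(n+\omega)$ to accuracy $1/(200d^8)$ for an explicit trigonometric polynomial $V:\mathbb R^d\to[0,1]$.

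*Proof.* Take a graph with $d\ge2$ vertices, edge set $E\neq\emptyset$ and clique number $k$. The Motzkin–Straus theorem [23] gives $\max_{\|n\|\le1}\sum_{ij\in E}n_i^2n_j^2=(1-1/k)/2$. Define
$$\phi(t)=1-\exp\big(\tfrac1{2d^2}\big)\cos(t/d),\qquad V(x)=\frac12+\frac1{10|E|}\sum_{ij\in E}\phi(x_i)\phi(x_j).$$
Since $\phi^2\le5$, the function $V$ takes values in $[0,1]$. For $|t|\le1$, the mean $\mathbf E\,\phi(t+Z)=1-\cos(t/d)$ equals $t^2/(2d^2)$ times a factor in $[1-1/(12d^2),1]$.

If $S$ denotes the supremum, then $80|E|d^4(S-1/2)$ is therefore within $1/(6d^2)$ of $1-1/k$. The stated accuracy adds an error of at most $1/(5d^2)$. The possible values of $1-1/k$ are more than $1/d^2$ apart, so $k$ is determined. ∎

For the same $V$ and accuracy, Proposition IV.1 estimates the backup (5) in polynomial time.

### B. Risk-Neutral Simulation

Consider $\mu(x)=x$ in dimension $d=K$, without inputs, with $x_0=0$, constant $w$, $\gamma=1$ and indicator costs. A *risk-neutral test* consists of distributions $P_1,\dots,P_M$ over trajectories and thresholds $\xi_1,\dots,\xi_M$. These may depend arbitrarily on the model, but not on the unsafe sets. The test accepts if the failure probability under each $P_j$ is at most $\xi_j$. This covers inflated or correlated noise, domain randomization, a fixed set of sampled models, and additive uncertainty penalties, which here only shift the threshold.

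A test is *sound* if acceptance implies $V_0^{(p)}[w,c](0)\le\delta$. It is *$\kappa$-tight* if it accepts whenever $V_0^{(p)}[\kappa w,c^{\kappa w}](0)\le\delta$. By Theorem III.1, the criterion $V_0^{(d)}(0)\le\delta$ is sound and $1$-tight.

**Theorem V.1.** Let $0<\delta<1/2$, $K\ge T=\lceil6\ln(2/\delta)\rceil$, $\kappa\ge1$ and $w=1/(4\kappa)$. Every sound and $\kappa$-tight risk-neutral test satisfies
$$M\ge2^{-T}\exp\big(K/(288\kappa^2)\big).$$

*Proof.* For $y\in\{\pm1\}^T$, let the unsafe sets be $\{x:y_ix_i>-1/2\text{ for all }i\le T\}$ at time $1$ and $\{x:\|x\|>3K\}$ at time $K$. With radius and margin $1/4$, the first set is hit with probability at most $\Phi(1)^T\le\delta/2$. Hitting the second requires $\|\sum_k\omega_k\|>2K$, which has probability at most $\exp(-K/2)\le\delta/2$. So the test accepts for every $y$.

Let $p_j=P_j(\|x_K\|>3K)$. The $2^T$ sets at time $1$ cover $\mathbb R^d$, so averaging over $y$ gives
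$$\xi_j\ge p_j+2^{-T}(1-p_j). \tag{16}$$

Next, for $v\in\{\pm1/\sqrt K\}^K$, let the only unsafe set be $\{x:v^\top x>Kw\}$ at time $K$. The constant model error $wv$ causes failure with probability $1/2$, so the test rejects. By (16), some $j$ with $p_j<1$ satisfies
$$P_j\big(v^\top x_K>Kw\;\big|\;\|x_K\|\le3K\big)>2^{-T}.$$
For fixed $x$ with $\|x\|\le3K$ and uniformly random $v$, Hoeffding's inequality gives $\mathbb P(v^\top x>Kw)\le\exp(-Kw^2/18)$. Summing the conditional probabilities over $j$ and averaging over $v$ yields $M\exp(-Kw^2/18)>2^{-T}$. ∎

Thus a risk-neutral method that works for all radii needs $\kappa$ of order at least $\sqrt{K/\log(M/\delta)}$.

### C. Other Risk Measures

**Proposition V.2.** Let $\mathcal R$ be a functional of the law of $X\in[0,1]$.

(i) If $\mathcal R$ satisfies Lemma III.1(i) in place of $D_r$, then $\mathcal R\ge D_r$.

(ii) For all $L\ge1$, $w>0$ and $0\le\kappa<L/\sqrt2$, some $L$-Lipschitz model has $V_0^{(d)}(x_0)>V_0^{(p)}[\kappa w,c^w](x_0)$.

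(iii) Suppose that the laws with $\mathcal R\le1/2$ are closed under mixtures. If $D_r-\Phi(-\chi)/4\le\mathcal R\le D_{\kappa r}$ with $\chi,\kappa>0$ and $r=1/\chi$, then $\kappa\ge0.6\chi$.

*Proof.* (i) Apply the hypothesis to $v(z)=q(z_1)$ and $n=(r,0,\dots,0)$, and use (4).

(ii) Take $K=2$, $\gamma=1$, $\mu(x)=\big(L(\|x\|-\sqrt d),0,\dots,0\big)$ and $\|x_0\|=\sqrt d$. A state is unsafe if its first coordinate is positive at time $2$. As $d\to\infty$, the variable $\|\omega+n\|-\sqrt d$ converges in law to $Z/\sqrt2$, uniformly over bounded $n$. Using (4), the two values converge to
$$\Phi\Big(\frac{w+Lw/\sqrt2}{\sqrt{1+L^2/2}}\Big)\qquad\text{and}\qquad\Phi\Big(\frac{w+\kappa w}{\sqrt{1+L^2/2}}\Big),$$
respectively. The first limit is larger.

(iii) The constant $1/2$ and the Bernoulli law with mean $\Phi(-\kappa r)$ both have $D_{\kappa r}=1/2$. Hence $\mathcal R\le1/2$ for the mixture of the two that has mass $p_0=\Phi(-\chi)$ at $0$ and mass $p_1=p_0\Phi(-\kappa r)/\Phi(\kappa r)$ at $1$. For this law,
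$$\tfrac12\big(1-\Phi(-\chi-r)+g_r(p_1)\big)=D_r\le\tfrac12+\tfrac{p_0}4.$$
Since $\Phi(-\chi-r)\le\exp(-r\chi)p_0=\exp(-1)p_0$, it follows that $g_r(p_1)\le p_0$. Therefore $p_1\le\Phi(-\chi-r)\le\exp(-1)p_0$. This gives $\Phi(-\kappa r)<0.27$, and so $\kappa r\ge0.6$. ∎

By (i), the backup (5) is the least conservative one that dominates (3) and sees only the law of the nominal successor value. By (ii), no such backup can improve the factor $L$ by more than $\sqrt2$.

The hypothesis of (iii) holds for the unique minimizer of any expected loss that is convex in the prediction. Mixture arguments of this kind are standard for elicitable functionals [24]. At the level of one backup, the factor of order $\chi$ in Proposition IV.2 is therefore unavoidable for such losses.

## VI. CONCLUSION

We showed that the game behind confidence-based safety filters is equivalent to a single-agent risk-averse problem on the nominal model, up to one Lipschitz factor in the confidence radius and a margin of one step of model error. With a dither, this holds to any prescribed accuracy for every noise distribution. The results remove the maximization over model errors. They do not bound the cost of representing the critic or of minimizing over actions, which remain as in ordinary RL, and we have not evaluated the method experimentally.

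## APPENDIX

**Lemma A.1.** If $\|\nu\|\le(1-\ell)\|e\|$, then $\mathbf E\,\psi(\nu+s\zeta)\le\psi(e)+\varepsilon$. Moreover, $\psi(0)\le\varepsilon$.

*Proof.* Let $\lambda=\ell/(2s^2)$. Then $\lambda b^2=d+\ln(1/\varepsilon)$, which gives the second claim. The Gaussian integral
$$\mathbf E\exp\big(\lambda\|\nu+s\zeta\|^2\big)=(1-\ell)^{-d/2}\exp\big(\lambda\|\nu\|^2/(1-\ell)\big)$$
is at most $\exp\big(\ell d+(1-\ell)\lambda\|e\|^2\big)$, because $\ell\le1/2$. Multiplying by $\exp(-\lambda b^2)$ gives
$$\mathbf E\,\psi(\nu+s\zeta)\le\psi(e)^{1-\ell}\varepsilon^\ell\le\psi(e)+\varepsilon. \qquad ∎$$

**Lemma A.2.** The derivative of $\ln\big(\Phi/(1-\Phi)\big)$ is at least $\sqrt{8/\pi}$.

*Proof.* A centered square of half-width $|t|$ contains the centered disc of radius $|t|$. Comparing their Gaussian measures gives $(2\Phi(t)-1)^2\ge1-\exp(-t^2/2)$, that is, $\Phi(t)(1-\Phi(t))\le\exp(-t^2/2)/4$. The derivative equals $\Phi'/(\Phi(1-\Phi))$ and is thus at least $4/\sqrt{2\pi}$. ∎
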